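# Learning to Price without a Model of Consumer Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers judge a price against the prices they remember, and a seller rarely knows how that memory works. We study a seller who prices on a finite ladder over $K$ seasons of $H$ periods, each launched from a list price. Demand is an unknown function of the current price and the previous $n$ prices. We assume no parametric form, only a complementarity condition. It covers any mixture of consumers with piecewise linear loss aversion and moving-average, exponential or peak-end memories. This class has eluder dimension exponential in $n$. We prove that, for every fixed ladder, its minimax regret is nevertheless of order $\sqrt{KH}+n$ up to logarithmic factors, and we attain this rate in polynomial time. The duration of memory is therefore a one-time additive cost. The reason is that a season's revenue, though not concave in prices, is concave in the dates of markdowns. The guarantee fails if consumers are even slightly gain-seeking, and Thompson sampling can take exponentially long to learn.

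## 1. Introduction

A retailer launches a product at list price and adjusts the price as the season unfolds. An early discount lifts sales today, but it lowers what consumers expect to pay and so blunts later discounts. Some consumers recall last week's price, some the lowest price of the past month, and some an average over the season. The retailer sees only total sales. Can it learn a good price path without first learning how its customers remember?

Kazerouni and Van Roy (2017) formulated this problem over $K$ seasons of $H$ periods, with demand depending on the last $n$ prices. They proposed Thompson Pricing and bounded its Bayesian regret through the eluder and Kolmogorov dimensions of the demand class. For their linear model the bound is of order $n^2\sqrt{KH}$. Without a parametric model it can be exponential in $n$, as is the number of states of the planning problem.

We show that neither learning nor planning has to scale in this way. Suppose there are $m+1$ admissible prices, and that current and past prices are complements in revenue, in a sense that allows loss aversion. Our main result is that, for each fixed $m$, the minimax regret is
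$$\widetilde\Theta\big(\sqrt{KH}+n\big).$$
Regret and running time are both polynomial in $m$. Even if consumers remember the entire season, a seller with $K\ge H$ seasons learns at the memoryless rate $\sqrt{KH}$.

The proof rests on a structural fact. Some optimal path only marks down, so it is described by $m$ dates, and *revenue is a concave function of these dates*. The seller can thus optimize in dimension $m$ and never estimate the demand function. We also show that the result fails without complementarity or without the list-price launch. In the standard piecewise linear model, loss aversion is exactly the dividing line.

With known demand, reference effects are studied by Popescu and Wu (2007), Nasiry and Popescu (2011), Chen et al. (2017), Cohen et al. (2020) and Baek et al. (2025), among others. Two papers on learning are closest to ours. Den Boer and Keskin (2022) treat a parametric model with unobserved reference prices, in a regime where a fixed price is nearly optimal for loss-averse consumers. Agrawal and Tang (2024) treat long memory. They show that markdowns are nearly optimal and obtain $\widetilde O(\sqrt T)$ regret over $T$ periods. Their reference price is known to be the running average, and their learning result has four unknown parameters. Both papers consider one season and an interval of prices. We use a ladder, but leave the base demand, the response to past prices and the memory rule unspecified. To our knowledge, no earlier result gives square-root regret at only an additive cost of memory for such a class.

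We draw on several existing ideas. In the theory of phase transitions, Alberti and Bellettini (1998) and Carlen et al. (2009) showed that certain pair-interaction energies are convex in the inverse of a monotone profile. Our concavity theorem is an analogue for interactions of every order, on a horizon that ends. Its proof uses lattice programming (Topkis 1998) and discrete convexity (Murota 2003). Our algorithm calls the convex bandit method of Fokkema et al. (2024), with randomized rounding as in Hazan and Kale (2012). It shrinks its search region in phases, in the spirit of Agarwal et al. (2013), and begins with successive elimination (Even-Dar et al. 2006).

Section 2 gives the model, and Section 3 the algorithm and main bounds. Section 4 specializes to piecewise linear demand. Section 5 treats variants of the model. Section 6 contains the proofs, and Section 7 concludes.

## 2. Problem Formulation

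The seller chooses prices from a ladder $1\ge v_0>v_1>\dots>v_m>0$, where $m\ge1$ and $v_0$ is the list price. There are $K$ seasons of $H$ periods, and we write $T=KH$. At each launch consumers regard the list price as the product's past price. We therefore extend a path $p=(p_1,\dots,p_H)$ by setting $p_h=v_0$ for $h\le0$.

The *window* in period $h$ is
$$W_h(p)=(p_h,p_{h-1},\dots,p_{h-n}),$$
where $1\le n\le H$ is a known bound on the duration of memory. The choice $n=H$ places no restriction on memory within a season.

At a window $u=(u_0,\dots,u_n)$, expected demand is $f(u)$ and expected revenue is $g(u)=u_0f(u)\in[0,1]$. The function $g$ is unknown. Realized revenue is $g(u)+\xi$, where $\mathbb E[e^{\lambda\xi}\mid\text{past, current price}]\le e^{\lambda^2/2}$ for all real $\lambda$. Our lower bounds use independent standard normal noise.

Let $V(p)=\sum_{h=1}^Hg(W_h(p))$ and $V^*=\max_pV(p)$, the maximum being over all paths. A strategy may use all earlier observations in setting each price. If it follows path $p^k$ in season $k$, its regret is
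$$R_K=\mathbb E\sum_{k=1}^K\big(V^*-V(p^k)\big).$$
The notation $\widetilde O$ hides absolute constants and powers of $\log(2mKH)$.

### 2.1. Memoryless Demand

If $g$ depends only on $u_0$, the problem is a bandit with $m+1$ arms. For $T\ge m$, every strategy then has regret at least $\sqrt{mT}/27$ on some instance (Lattimore and Szepesvári 2020, Theorem 15.2). We measure the cost of memory against this rate.

### 2.2. Reference Effects

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. A function $G$ is *supermodular* if $G(u\vee u')+G(u\wedge u')\ge G(u)+G(u')$. A *markdown window* is one with $u_0\le u_1\le\dots\le u_n$.

**Assumption 1.** There is a supermodular function $\bar g$, nondecreasing in the past prices $u_1,\dots,u_n$, such that $g\le\bar g$ everywhere and $g=\bar g$ on markdown windows.

The gap between $g$ and $\bar g$ lets consumers punish price increases in any way at all. The assumption is preserved by nonnegative combinations, so it holds for a market whenever it holds for each segment.

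**Proposition 1.** *Assumption 1 holds in each of the following cases, with arbitrary base demand $b$.*

1. *$g(u)=\Pi(u_0,\min_{j\in S}u_j)$, where $\emptyset\ne S\subseteq\{1,\dots,n\}$ and $\Pi$ is supermodular and nondecreasing in its second argument.*
2. *$f(u)=b(u_0)+\sum_{j=1}^n\phi_j(u_j)$, with each $\phi_j$ nondecreasing.*
3. *For some $0\le\eta^+\le\eta^-$ and some probability vector $(w_S)$ on nonempty sets of lags,*
$$f(u)=b(u_0)+\eta^+(r-u_0)^+-\eta^-(u_0-r)^+,\qquad r=\sum_Sw_S\min_{j\in S}u_j.\tag{1}$$

*Proof.* In case 1, let $r\le r'$ be the minima over $S$ for $u$ and $u'$. The minimum for $u\wedge u'$ is $r$, and the minimum for $u\vee u'$ is at least $r'$. Hence
$$g(u\vee u')+g(u\wedge u')\ge\Pi(u_0\vee u_0',r')+\Pi(u_0\wedge u_0',r)\ge g(u)+g(u').$$
In case 2, $g$ is a sum of such functions. In case 3, so is $\bar g=u_0\big(b(u_0)+\eta^+(r-u_0)\big)$. We have $g\le\bar g$ because $\eta^+\le\eta^-$, with equality on markdown windows because $r\ge u_0$ there. ∎

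Case 2 includes the linear model of Kazerouni and Van Roy when its lag coefficients are nonnegative and time-invariant and missing lags are filled with the list price.

The class is large. For each $a\in\{v_0,v_1\}^n$ with $\lfloor n/2\rfloor$ entries equal to $v_0$, it contains $\mathbf 1\{(u_1,\dots,u_n)\ge a\}$. This function equals one at $a$ and agrees with the zero function at every other such history. The eluder dimension at any scale below one is therefore at least $\binom n{\lfloor n/2\rfloor}$.

## 3. Calendar Pricing

### 3.1. Markdown Calendars

Let
$$\mathcal X=\{x\in\mathbb R^m:0\le x_1\le\dots\le x_m\le H\},$$
and always set $x_{m+1}=H$. A *calendar* is an integer point $t\in\mathcal X$. It takes the $i$th step down the ladder after period $t_i$. Thus the price in period $h$ is $v_j$, where $j=\#\{i\le m:t_i<h\}$. Let $J(t)$ be the value of this path.

To *play* a point $x\in\mathcal X$, draw one $U$ uniformly from $[0,1)$ and follow the calendar $t_i=\lfloor x_i+U\rfloor$. Let $\bar J(x)=\mathbb EJ(t)$.

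**Theorem 1.** *Under Assumption 1, $\bar J$ is concave on $\mathcal X$ and $\max_{\mathcal X}\bar J=V^*$.*

A convex bandit algorithm applied directly to $\bar J$ has a regret bound of order $H\sqrt K$, because $\bar J$ can have range of order $H$. The noise in a season's revenue is only of order $\sqrt H$. Calendar Pricing (CP) first finds a region on which the range of $\bar J$ is just as small.

### 3.2. The Algorithm

A *zone* is a subset of $\mathcal X$ defined by constraints $x_i-x_j\le c_{ij}$, with $i,j\in\{1,\dots,m+1\}$ and integers $c_{ij}$. Rounding with a common $U$ preserves these constraints. So playing a point of a zone yields a calendar in that zone, and $J$ and $\bar J$ have the same maximum there.

We use the following result.

**Proposition 2** (Fokkema et al. 2024, Theorem 2). *Let $Y\subset\mathbb R^d$ be a convex body and let $F:Y\to[0,1]$ be convex. Suppose a query at $x$ returns $F(x)+\zeta$, where conditionally $\mathbb E\zeta=0$ and $\mathbb Ee^{\zeta^2}\le2$. There is an algorithm whose $N$ queries satisfy, with probability at least $1-\delta$,*
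$$\sum_{k=1}^N\big(F(x^k)-\min_YF\big)\le d^{7/4}\sqrt N\,\mathrm{polylog}(N,d,1/\delta).$$
*It runs in polynomial time given membership and sampling oracles for $Y$.*

Zones are polytopes with $O(m^2)$ explicit constraints, for which these oracles are standard. We work in the affine hull of a zone, and simply play the point if the zone is a singleton.

Fix $\delta=1/(2KT)$. Choose $\Gamma=\widetilde O(m^{7/4})$, with $\Gamma\ge\sqrt{2\log(2/\delta)}$, so that the bound above is at most $\Gamma\sqrt N$ for all $d\le m$ and $N\le K$.

The procedure $\mathrm{Search}(Y,A,B,N)$ runs this algorithm on the zone $Y$ for $N$ seasons. It plays each query and reports the loss
$$\frac{A+B-\text{season revenue}}{4B}.$$
It returns the average season revenue. Here $A$ is an estimate of the optimal revenue, and $B$ bounds the suboptimality of calendars in $Y$.

**Algorithm 1 (Calendar Pricing).** Set $M=m(m+1)$, $N_0=\lceil(64M\Gamma)^2\rceil$ and $L=\log(2HT)$. Stop when $K$ seasons have elapsed.

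1. **Screen.** Spend the first season on rounds $\ell=1,2,\dots$, starting with all prices.
   - In round $\ell$, post each surviving price $v_i$ for $n+\lceil2L4^\ell\rceil$ consecutive periods. Let $\hat\mu_i$ be its average revenue, omitting the first $n$ periods.
   - At the end of the round, discard each $v_i$ with $\hat\mu_i<\max_j\hat\mu_j-4\cdot2^{-\ell}$, and record $\ell_i=\ell$.
   - Let $\rho$ be the number of completed rounds. Define the durations $y_0(x)=x_1$ and $y_i(x)=x_{i+1}-x_i$. Set
   $$X=\{x\in\mathcal X:y_i(x)\le mn2^{\ell_i}\text{ for all discarded }i\},\qquad B=14m^2n+6\cdot2^{-\rho}H+\sqrt H.$$
   - Let $A$ be $H$ times the largest average in round $\rho$, or $A=H$ if $\rho=0$.
2. **Shrink.** While $B>\sqrt H$:
   - Set $\varepsilon=B/(8M)$ and $A'=\mathrm{Search}(X,A,B,N_0)$.
   - For each ordered pair $i\ne j$ in $\{1,\dots,m+1\}$, *accept* an integer $c$ if $Y=X\cap\{x_i-x_j\ge c\}$ is nonempty and $\mathrm{Search}(Y,A,B,N_0)\ge A'-2\varepsilon$. Treat $-H$ as accepted and $H+1$ as rejected. By bisection, find an accepted $c_{ij}$ such that $c_{ij}+1$ is rejected.
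   - Add all the constraints $x_i-x_j\le c_{ij}$ to $X$, unless this would empty it. Set $A\leftarrow A'$ and $B\leftarrow B/2$.
3. **Optimize.** Run Search with the current $X,A,B$ for all remaining seasons.

The running time is polynomial in $m$, $H$ and $K$.

### 3.3. Regret Bound

**Theorem 2.** *For every $g$ satisfying Assumption 1,*
$$R_K(\mathrm{CP})=\widetilde O\Big(m^{7/4}\sqrt{KH}+m^{12}\big(n+\sqrt H\big)\Big).$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $H\ge2$ and $KH\ge m$, then every strategy has $R_K\ge c(\sqrt{mKH}+n)$ for some $g$ satisfying Assumption 1.*

For a fixed ladder, these theorems determine the minimax regret in $K$, $H$ and $n$ simultaneously, up to logarithms. They do not determine the dependence on $m$, and we have not optimized the exponent 12.

Thompson Pricing draws a demand function from the posterior before each season and follows its optimal path. It has no comparable guarantee, even with the correct prior and exact computation.

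**Proposition 3.** *Let $m$ be even and $n=H\ge m+1$. There is a prior on functions satisfying Assumption 1 under which Thompson Pricing has Bayesian regret at least $KH/(8(m+1))$ for all $K\le\frac12\binom m{m/2}$.*

The cause is that Thompson Pricing only tries paths that might be optimal. Russo and Van Roy (2018) and Bakhtiari et al. (2025) exhibit the same weakness in other problems.

## 4. A Piecewise Linear Demand Model

Model (1) is the usual description of asymmetric reference effects, here with an unknown memory rule. Weights on singletons give all weighted averages of past prices, including moving averages and exponential smoothing. Weights on $\{1\}$ and $\{1,\dots,H\}$ give the peak-end rule of Nasiry and Popescu (2011). Proposition 1 and Theorem 2 yield the following.

**Corollary 1.** *Fix a ladder. Suppose the market is a mixture of segments of the form (1), each with its own unknown $b$, $w$ and $\eta^+\le\eta^-$. Then $R_K(\mathrm{CP})=\widetilde O(\sqrt{KH}+n)$, whatever the number of segments.*

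Any excess of $\eta^+$ over $\eta^-$ can make the cost of memory multiplicative.

**Theorem 4.** *Let $0\le\eta^-<\eta^+\le1$. There are a two-price ladder, a base demand $b$ and constants $c,C>0$ such that the following holds for all even $n\ge C$ and all $H\ge CnK$. Every strategy, even one that knows $b$ and $\eta^\pm$, has*
$$R_K\ge c\sqrt{nKH}$$
*in model (1) for some weighted average $r=\sum_jw_ju_j$.*

Gain-seeking consumers reward price cycles. The seller must then search among about $n$ frequencies for the one that suits their memory.

## 5. Extensions

### 5.1. Multiproduct Pricing

Suppose several products are sold together, each on its own ladder, with $m$ steps in total. Windows now consist of price vectors, and $g\in[0,1]$ is total revenue per period. Read Assumption 1 coordinatewise. It holds, for example, for linear demand with nonnegative cross-price and lag coefficients. A calendar assigns a date to each of the $m$ steps.

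**Corollary 2.** *In this setting, Steps 2 and 3 of CP, started from $X=\mathcal X$ and $A=B=H$, have regret $\widetilde O(m^{7/4}\sqrt{KH}+m^{10}H)$.*

### 5.2. Sellers Who Only Mark Down

If prices may not rise within a season, the benchmark is the best calendar, and a weaker condition suffices.

**Assumption 2.** On the lattice of markdown windows, $g$ is supermodular and nondecreasing in past prices.

This follows from Assumption 1. It also holds in model (1) for gain-seeking consumers, since $\eta^-$ plays no role on markdown windows.

**Corollary 3.** *Under Assumption 2, the strategy of Corollary 2 never raises a price within a season and satisfies the same bound against the best calendar.*

### 5.3. Continuous Prices

**Corollary 4.** *Let prices range over $[0,1]$, with list price 1. Suppose $g$ satisfies Assumption 1 and is $\Lambda$-Lipschitz in the supremum norm. Then a polynomial-time strategy has regret $\widetilde O((1+\Lambda)HK^{9/11})$, for every $n\le H$.*

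We do not claim that this rate is optimal.

### 5.4. Other Initial Histories

The list-price launch cannot be dropped from Theorem 2.

**Proposition 4.** *Let $m=1$ and $n=H$, and suppose instead that $p_h=v_1$ for $h\le0$. There is an absolute constant $c>0$ such that, for all large $H$ and all $K\le H^3$, every strategy has $R_K\ge c(KH)^{3/5}$ for some $g$ that is supermodular and nondecreasing in past prices.*

For $K=H$ this is of order $H^{6/5}$, whereas Theorem 2 gives $\widetilde O(H)$.

## 6. Analysis of CP

### 6.1. A General Scenario

We work with one or more products and $m$ steps in total. Now $\mathcal X$ consists of the $x\in[0,H]^m$ with $x_i\le x_j$ whenever step $i$ precedes step $j$ on the same ladder. Under a calendar $t$, step $i$ is in force in period $h$ exactly when $t_i<h$. The symbol $v_0$ denotes the vector of list prices.

Let $J^*=\max_tJ(t)$ and $\Delta(t)=J^*-J(t)$. Call a triple $(X,A,B)$ *valid* if

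- $X$ is a zone containing an optimal calendar,
- $\Delta(t)\le B$ for all calendars $t\in X$, and
- $|A-J^*|\le B$ and $B\ge\sqrt H/2$.

### 6.2. Main Result

**Theorem 5.** *Under Assumption 2, $\bar J$ is concave. Started from a valid triple $(X,A,B)$, Steps 2 and 3 of CP have expected regret against $J^*$ at most*
$$4\Gamma\sqrt{KH}+2BN_0\big(1+M\lceil\log_2(2H+1)\rceil\big)+1=\widetilde O\big(m^{7/4}\sqrt{KH}+m^{10}B\big).$$
*Under Assumption 1, moreover, $J^*=V^*$.*

We first prove the two structural claims, then control revenue on zones, and finally sum the regret.

#### 6.2.1. Markdowns and Concavity

**Lemma 1.** *Under Assumption 1, $J^*=V^*$.*

*Proof.* For $e\in\{H,H+1\}$, let $\bar V_e(p)=\sum_{h=1}^e\bar g(W_h(p))$. This function is supermodular, so its maximizers are closed under $\vee$. Let $p$ be the greatest maximizer of $\bar V_H$, and let $q$ maximize $\bar V_{H+1}$.

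We may assume $q_h\ge p_h$ for $h\le H$. Indeed, on the first $H$ coordinates,
$$\bar V_H(q\vee p)\ge\bar V_H(q)+\bar V_H(p)-\bar V_H(q\wedge p)\ge\bar V_H(q).$$
Raising those coordinates cannot reduce the term for period $H+1$, since $\bar g$ is nondecreasing in past prices.

Now let $p'=(v_0,p_1,\dots,p_H)$. Prefixing a path with $v_0$ adds the constant $\bar g(v_0,\dots,v_0)$ to its value. So $p'$ is the greatest maximizer of $\bar V_{H+1}$ among paths that start with $v_0$. The path $q\vee p'$ starts with $v_0$, and
$$\bar V_{H+1}(q\vee p')\ge\bar V_{H+1}(p')+\bar V_{H+1}(q)-\bar V_{H+1}(q\wedge p')\ge\bar V_{H+1}(p').$$
Hence $q\le p'$.

It follows that $p_h\le q_h\le p_{h-1}$ for all $h\le H$, so $p$ is the path of a calendar. For every path $\tilde p$ we have $V(p)=\bar V_H(p)\ge\bar V_H(\tilde p)\ge V(\tilde p)$. ∎

The next step treats the end of the season as one more movable date. Let $\mathcal D$ be the set of $z\in\mathbb Z^{m+1}$ for which
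$$t(z)=(z_i-z_{m+1}+H)_{i\le m}$$
is a calendar, and put $\Delta(z)=\Delta(t(z))$. We identify a calendar $t$ with $(t,H)$. The set $\mathcal D$ is defined by difference constraints, so it is closed under $\vee$ and $\wedge$. Both $\mathcal D$ and $\Delta$ are invariant under adding the same integer to every coordinate.

**Lemma 2.** *Under Assumption 2, for all $z,z'\in\mathcal D$,*
$$\Delta(z\vee z')+\Delta(z\wedge z')\le\Delta(z)+\Delta(z').$$
*Consequently, $\bar J$ is concave.*

*Proof.* Let $p(z)$ be the path indexed by $h\in\mathbb Z$ in which step $i$ is in force exactly when $z_i<h$. Then $p(z\vee z')=p(z)\vee p(z')$ and $p(z\wedge z')=p(z)\wedge p(z')$. All windows of these paths are markdown windows.

Put $g^\circ=g(v_0,\dots,v_0)$ and $G_h(z)=g(W_h(p(z)))-g^\circ$. No step is in force up to period $z_{m+1}-H$, so $G_h(z)=0$ for those periods. Therefore
$$J(t(z))=Hg^\circ+\sum_{h\le z_{m+1}}G_h(z).$$

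Assume $z_{m+1}\le z'_{m+1}$. A period $h\le z_{m+1}$ appears in all four sums, and supermodularity gives
$$G_h(z\vee z')+G_h(z\wedge z')\ge G_h(z)+G_h(z').$$

A period with $z_{m+1}<h\le z'_{m+1}$ appears only in the sums for $z'$ and $z\vee z'$. In that period every step is in force under $z$, because $z_i\le z_{m+1}<h$. So $p(z\vee z')$ and $p(z')$ have the same current price, and the past prices of the former are at least as high. Thus $G_h(z\vee z')\ge G_h(z')$. Summing over $h$ proves the inequality.

For concavity we use a theorem of discrete convex analysis (Murota 2003, Section 7.7). If $\Phi:\mathbb Z^{m+1}\to\mathbb R\cup\{+\infty\}$ is submodular and invariant under adding $\mathbf 1$, then it is L-convex, and its piecewise Lovász extension $x\mapsto\mathbb E\,\Phi(\lfloor x+U\mathbf 1\rfloor)$ is convex. Apply this to $\Delta$, extended by $+\infty$ outside $\mathcal D$, and set $x_{m+1}=H$. This shows that $J^*-\bar J$ is convex on $\mathcal X$. ∎

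#### 6.2.2. Revenue on Zones

The next lemma certifies a whole zone from one good calendar per constraint. It uses the classical description of a sublattice by pairs of coordinates (Topkis 1976).

**Lemma 3.** *Let $z\in\mathcal D$. Suppose that for each ordered pair $i\ne j$ there is $z^{ij}\in\mathcal D$ with $\Delta(z^{ij})\le\alpha$ and $z^{ij}_i-z^{ij}_j\ge z_i-z_j$. Then $\Delta(z)\le M\alpha$.*

*Proof.* Translate each $z^{ij}$ so that $z^{ij}_i=z_i$. Then $z^{ij}_j\le z_j$. So $\bigwedge_{j\ne i}z^{ij}$ is at most $z$ and agrees with $z$ in coordinate $i$. Hence
$$z=\bigvee_i\bigwedge_{j\ne i}z^{ij}.$$
Since $\Delta\ge0$, Lemma 2 shows that $\Delta$ is subadditive under both $\vee$ and $\wedge$. The expression has $M$ terms. ∎

**Lemma 4.** *Let $(X,A,B)$ be valid, let $Y\subseteq X$ be a nonempty zone, and let $N\le K$. With probability at least $1-2\delta$, the queries of $\mathrm{Search}(Y,A,B,N)$ satisfy*
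$$\sum_{k=1}^N\big(\max_Y\bar J-\bar J(x^k)\big)\le4B\Gamma\sqrt N,$$
*and its output is within $8B\Gamma/\sqrt N$ of $\max_Y\bar J$.*

*Proof.* The mean loss $F=(A+B-\bar J)/(4B)$ is convex by Lemma 2, and validity places it in $[0,3/4]$.

Season revenue differs from $\bar J(x)$ by a centered rounding error and $H$ noise terms. The rounding error lies in an interval of length $B$. The noise $\zeta$ in the reported loss is therefore conditionally centered and subgaussian, with variance proxy
$$\sigma^2\le\frac{B^2/4+H}{16B^2}\le\frac{17}{64}.$$
Thus $\mathbb Ee^{\zeta^2}\le(1-2\sigma^2)^{-1/2}<2$, and Proposition 2 gives the first claim with probability $1-\delta$.

By the Azuma–Hoeffding inequality, with probability $1-\delta$ the average of the $\zeta$'s is at most $\Gamma/\sqrt N$ in absolute value. Adding the two errors gives the second claim. ∎

#### 6.2.3. Proof of Theorem 5

Lemmas 1 and 2 give the structural claims.

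Charge $J^*-\bar J(x)$ to a season in which $x$ is played. The expected total charge equals the expected regret. There are at most $K$ calls to Search. So the probability that some completed call with a valid triple violates Lemma 4 is at most $2K\delta=1/T$. This event contributes at most 1 to the expected charge. Assume from now on that it does not occur.

We claim that each pass through Step 2 preserves validity. By the choice of $N_0$, every output is within $\varepsilon$ of the maximum over its zone. In particular, $|A'-J^*|\le\varepsilon\le B/2$.

Let $t^*\in X$ be optimal. If $t^*_i-t^*_j\ge c$, the test of $c$ returns at least $J^*-\varepsilon\ge A'-2\varepsilon$, and $c$ is accepted. Since $c_{ij}+1$ is rejected, $t^*_i-t^*_j\le c_{ij}$. Thus $t^*$ lies in the new zone.

Since $c_{ij}$ is accepted, there is a calendar $t^{ij}$ with $t^{ij}_i-t^{ij}_j\ge c_{ij}$ and
$$J(t^{ij})\ge A'-3\varepsilon\ge J^*-4\varepsilon.$$
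When $c_{ij}=-H$, take $t^{ij}=t^*$. By Lemma 3, every calendar in the new zone has $\Delta\le4M\varepsilon=B/2$. Finally, $B/2>\sqrt H/2$. This proves the claim.

A pass uses at most $N_0(1+M\lceil\log_2(2H+1)\rceil)$ seasons, each charged at most the current value of $B$. These values sum to at most twice the initial one. In Step 3 the zone contains an optimal calendar and $B\le\sqrt H$. Lemma 4 then bounds the charge of that step by $4\Gamma\sqrt{KH}$. The last expression in the theorem follows from $N_0M=O(m^6\Gamma^2)$. ∎

### 6.3. Other Technical Results

Theorem 1 is contained in Theorem 5. So are Corollaries 2 and 3, because $(\mathcal X,H,H)$ is valid.

*Proof of Theorem 2.* Let $\mu_i=g(v_i,\dots,v_i)$, $\mu^*=\max_i\mu_i$ and $\theta_i=\mu^*-\mu_i$. Under a calendar $t$, at most $mn$ periods have a nonconstant window. Hence $|J(t)-\sum_iy_i(t)\mu_i|\le mn$. With Lemma 1, this gives
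$$|V^*-H\mu^*|\le mn,\qquad\Big|\Delta(t)-\sum_iy_i(t)\theta_i\Big|\le2mn.\tag{2}$$

Step 1 computes at most $H$ averages. An average in round $\ell$ errs by more than $2^{-\ell}$ with probability at most $2e^{-L}$. So, outside an event of probability $1/T$, all averages are this accurate. The exceptional event adds at most 1 to the regret, and we now exclude it.

A best price is then never discarded. A price that survives round $\ell\ge0$ has $\theta_i\le6\cdot2^{-\ell}$. A discarded price has
$$2\cdot2^{-\ell_i}<\theta_i\le12\cdot2^{-\ell_i}.$$

*The triple from Step 1 is valid.* The set $X$ is a zone, since $y_0(x)=x_1-x_{m+1}+H$. By (2), an optimal calendar has $y_i\theta_i\le2mn$ for each $i$, so it lies in $X$. For any calendar $t\in X$, (2) gives
$$\Delta(t)\le12m^2n+6\cdot2^{-\rho}H+2mn\le B.$$
Also $|A-V^*|\le2^{-\rho}H+mn\le B$.

*The size of $B$.* We have $\rho\le\log_4H$ and $\lceil2L4^\ell\rceil\le3L4^\ell$. Round $\rho+1$ was not completed, so
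$$H\le(m+1)\big((\rho+1)n+16L4^\rho\big).$$
Therefore either $H\le2(m+1)(\rho+1)n$ or $2^{-\rho}H\le\sqrt{32(m+1)LH}$. In both cases $B=\widetilde O(m^2n+\sqrt{mH})$.

*The first season.* At most $(m+1)(\rho+1)n$ periods lie among the first $n$ of a block. Round $\ell$ has at most $\min\{H,3(m+1)L4^\ell\}\le2^\ell\sqrt{3(m+1)LH}$ other periods. Each of those earns at least $\mu^*-12\cdot2^{-\ell}$ in expectation. By (2), the regret of the season is at most
$$mn+(m+1)(\rho+1)n+12(\rho+1)\sqrt{3(m+1)LH}.$$

Applying Theorem 5 to the remaining seasons completes the proof. ∎

*Proof of Corollary 4.* Use the ladder $v_i=1-i/(m+1)$, on which Assumption 1 still holds. Rounding a path to this ladder costs at most $\Lambda H/m$. By Lemmas 1 and 4, $\mathrm{Search}(\mathcal X,H,H,K)$ has regret at most $4H\Gamma\sqrt K+1+\Lambda KH/m$. Take $m=\lceil K^{2/11}\rceil$. ∎

*Proof of Theorem 3.* Memoryless demand satisfies Assumption 1, so Section 2.1 gives the term $\sqrt{mKH}$.

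For the other term, let $d=\min\{n,\lfloor H/2\rfloor\}\ge n/3$ and
$$g_0(u)=\tfrac12+\tfrac14\mathbf 1\{u_0<v_0\},\qquad g_1(u)=g_0(u)-\tfrac12\mathbf 1\{u_d<v_0\}.$$
Both satisfy Assumption 1, and both make $V$ additive over the prices $p_h$. In a period $h\le d$, posting $v_0$ loses $1/4$ under $g_0$, and posting any other price loses $1/4$ under $g_1$. Observations in the first $d$ periods of the first season have the same law under both. The two regrets therefore sum to at least $d/4$. ∎

*Proof of Proposition 3.* Let $s=\lfloor H/(m+1)\rfloor$. Draw $S$ uniformly among the subsets of $\{1,\dots,m\}$ of size $m/2$. Put $a_i=s(m+1-i+\mathbf 1\{i\in S\})$, so that $H\ge a_1\ge\dots\ge a_m\ge1$. Define
$$g_S(u)=\frac12\prod_{i=1}^m\mathbf 1\{u_{a_i}>v_i\}+\frac1{4m}\sum_{i=1}^m\mathbf 1\{u_0\le v_i\}.$$
This function is supermodular and nondecreasing in past prices.

Given a path, let $N_i$ count the periods with $p_h\le v_i$, and let $Z$ count those in which the product vanishes. If $h\le H-a_i$ and $p_h\le v_i$, the product vanishes in period $h+a_i$. So $N_i\le a_i+Z$, and
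$$V\le\frac H2+\frac1{4m}\sum_ia_i-\frac Z4.$$
The unique optimal path therefore has $Z=0$ and $N_i=a_i$. It is the calendar $t^S_i=H-a_i$. Thompson Pricing plays only calendars of this form.

Suppose $t^{S'}$ is played and $S'\ne S$. Since $S'\setminus S\ne\emptyset$, the product vanishes in exactly the last $s$ periods. The regret is $s/2$, and the observations have the same law for every $S\ne S'$.

Consider an auxiliary environment in which each $t^{S'}$ always produces that law. Until $t^S$ is first played, a run under $g_S$ has the same law as a run in this environment. At most $K$ calendars are played there. So, averaging over $S$, the probability of ever playing $t^S$ is at most $K/\binom m{m/2}\le1/2$. The Bayesian regret is at least $Ks/4\ge KH/(8(m+1))$. ∎

The last two proofs share a standard change-of-measure argument. It holds for any fixed initial history.

**Lemma 5.** *Let $g_k=g_0+e_k$ for $k$ in a finite set. Suppose that $|e_k|\le\epsilon$, that the average of $e_k(u)^2$ over $k$ is at most $\epsilon^2/D$ for every $u$, and that $V^*(g_k)\ge V^*(g_0)+\gamma$ for every $k$. Then every strategy has, under some $g_k$,*
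$$R_K\ge K\gamma-\epsilon T\Big(D^{-1/2}+\epsilon\sqrt{T/D}\Big).$$

*Proof.* Let $Q_k$ be the sum of $e_k$ over the $T$ windows visited. The regret under $g_k$ is at least $K\gamma-\mathbb E_kQ_k$. By the Cauchy–Schwarz inequality, the average of $\mathbb E_0Q_k$ is at most $\epsilon T/\sqrt D$.

The divergence $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_k)$ equals $\frac12\mathbb E_0\sum e_k^2$, whose average is at most $T\epsilon^2/(2D)$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac\epsilon2\sqrt{T/D}$. Since $|Q_k|\le\epsilon T$, the average of $\mathbb E_kQ_k-\mathbb E_0Q_k$ is at most $\epsilon^2T\sqrt{T/D}$. ∎

*Proof of Theorem 4.* Take $v_0=1$ and $v_1\in(\eta^-/\eta^+,1)$. Define $a$ and $\kappa$ by
$$a+\kappa=\tfrac12\eta^+v_1(1-v_1),\qquad a-\kappa=\tfrac12\eta^-(1-v_1).$$
Then $0<\kappa\le a$ and $a+\kappa\le1/8$. Let $b(p)=(1/2-\kappa)/p$. Code $u_j=v_0$ as $s_j=1$ and $u_j=v_1$ as $s_j=-1$, and put $\bar s=\sum_{j=1}^nw_js_j$. Model (1) becomes
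$$g=\tfrac12+a(\bar s-s_0)-\kappa s_0\bar s\in[0,1].$$
For any weights, the middle term telescopes over a season to at most $2an$ in absolute value.

*The instances.* Let $g_0$ use the weights $w_j=2(n-j)/(n(n-1))$. If $\varphi_j=\varphi_{n-j}$, then
$$\sum_jw_j\varphi_j=\frac1{n-1}\sum_{j=1}^{n-1}\varphi_j.\tag{3}$$
Put $\epsilon=(\kappa/16)\sqrt{n/T}$. For odd $k\in\{1,\dots,n-1\}$, let $g_k$ use the weights $w_j(1-\epsilon c_{kj})$, where
$$c_{kj}=\cos(2\pi kj/n)+\frac1{n-1}.$$
These weights are nonnegative, and they sum to one by (3). The perturbation is
$$e_k=-\epsilon(a-\kappa s_0)\sum_jw_jc_{kj}s_j,$$
so $|e_k|\le\epsilon$. Parseval's identity gives
$$\sum_{k=0}^{n-1}\Big(\sum_jw_js_j\cos(2\pi kj/n)\Big)^2\le n\sum_jw_j^2\le2.$$
The average of $e_k^2$ over odd $k$ is therefore at most $\frac{\epsilon^2}{64}\big(\frac8n+\frac2{(n-1)^2}\big)\le\epsilon^2/n$.

*The value of $g_0$.* Let $\sigma_1,\dots,\sigma_H$ be the signs of a path, extended by zero to all of $\mathbb Z$. Expanding $\sum_{h\in\mathbb Z}(\sigma_h+\dots+\sigma_{h-n+1})^2\ge0$ yields
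$$\sum_jw_j\sum_h\sigma_h\sigma_{h-j}\ge-\frac H{n-1}.$$
Restoring the list-price history changes the left side by at most $n$. Hence
$$V^*(g_0)\le H\Big(\frac12+\frac\kappa{n-1}\Big)+n.$$

*The value of $g_k$.* Take $\sigma_h=\operatorname{sign}\cos(2\pi kh/n+\omega)$, with $\omega$ uniform on $[0,2\pi)$. For $h>n$,
$$\mathbb E\,\sigma_h\sigma_{h-j}=\varphi_j:=\tfrac2\pi\arcsin\cos(2\pi kj/n).$$
Since $k$ is odd, $\varphi_{j+n/2}=-\varphi_j$, and so $\sum_{j=1}^{n-1}\varphi_j=-\varphi_0=-1$. By (3), $\sum_jw_j\varphi_j=-1/(n-1)$. Using (3) again and $x\arcsin x\ge x^2$, we get, for $n\ge10$,
$$\sum_jw_jc_{kj}\varphi_j\ge\frac{n-2}{\pi(n-1)}-\frac1{(n-1)^2}\ge\frac14.$$
The first $n$ periods and the telescoping term together cost at most $2(a+\kappa)n\le n$. Therefore
$$V^*(g_k)\ge H\Big(\frac12+\frac\kappa{n-1}+\frac{\kappa\epsilon}4\Big)-n.$$

Apply Lemma 5 with $D=n$ and $\gamma=\kappa\epsilon H/4-2n$. For $n\ge(16/\kappa)^2$ it gives
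$$R_K\ge\frac{\kappa^2}{128}\sqrt{nT}-2nK.$$
The theorem follows with $C=(512/\kappa^2)^2$ and $c=\kappa^2/256$. ∎

*Proof of Proposition 4.* Write $z_j=\mathbf 1\{u_j=v_0\}$ and $Z=z_1+\dots+z_H$. Let $\psi_h=\max_{1\le i\le h}i(H-i)/(4H^2)$, and define
$$g_0=\frac12+\frac{Z(Z+1)}{8H^2}-\psi_Hz_0+\sum_{j=1}^{H-1}(\psi_{H-j+1}-\psi_{H-j})z_j.$$
Suppose the $i$th high price of a season is posted in period $h\ge i$. It contributes $-\psi_h$ through the linear terms and $i(H-h)/(4H^2)\le\psi_h$ through the quadratic term. Thus $V^*(g_0)=H/2$. For every integer $t\le H/2$, this value is attained by pricing high in exactly the first $t$ periods.

Let $D=\lceil T^{1/5}\rceil$, $w=\lfloor H/(4D)\rfloor$ and $\epsilon=w^2/(20H^2)$. For large $H$ and $K\le H^3$, we have $1/(1280D^2)\le\epsilon\le1/(320D^2)$. For $k=1,\dots,D$, put
$$e_k=\epsilon\cos^2\!\Big(\frac{\pi(Z-(2k-1)w)}{2w}\Big)\,\mathbf 1\{|Z-(2k-1)w|\le w\}.$$

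The second differences of $e_k$ in $Z$ are at most $\epsilon\pi^2/(2w^2)<1/(4H^2)$ in absolute value. Also $e_k\ge0$, with equality at $Z=0$. So $Z(Z+1)/(8H^2)+e_k$ is convex and nondecreasing in $Z$. It follows that $g_k=g_0+e_k$ is supermodular and nondecreasing in past prices. Its values lie in $[0,1]$.

At most one $e_k$ is nonzero at any window. Pricing high in exactly the first $(2k-1)w\le H/2$ periods shows that $V^*(g_k)\ge V^*(g_0)+\epsilon H/2$. Lemma 5 now gives, for large $H$,
$$R_K\ge\epsilon T\Big(\frac12-D^{-1/2}-\frac1{320}\Big)\ge cT^{3/5}.\qquad∎$$

## 7. Concluding Remarks

Under complementarity and a list-price launch, a seller can learn the optimal price path without identifying how consumers remember. The demand class is exponentially complex, but the decision problem is concave in a few dates. For a fixed ladder, memory of length $n$ adds a term of order $n$ to the memoryless rate, up to logarithms, and this term is unavoidable.

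Three questions remain open. The first is the correct dependence on $m$; the shrinking step of CP is far too conservative for practical use as written. The second is the minimax rate on an interval of prices. The third concerns consumers who respond to a weighted average of past prices through a strictly concave function, a case that Assumption 1 does not cover in general.

## References

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23(1).

Agrawal S, Tang W (2024) Dynamic pricing and learning with long-term reference effects. arXiv:2402.12562.

Alberti G, Bellettini G (1998) A nonlocal anisotropic model for phase transitions, Part I: The optimal profile problem. *Math. Ann.* 310.

Baek J, Ma W, Mitrofanov D (2025) Personalized promotions in practice: Dynamic allocation and reference effects. arXiv:2512.23781.

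Bakhtiari A, Lattimore T, Szepesvári C (2025) Thompson sampling for bandit convex optimisation. *Conference on Learning Theory*.

Carlen EA, Carvalho MC, Esposito R, Lebowitz JL, Marra R (2009) Displacement convexity and minimal fronts at phase boundaries. *Arch. Ration. Mech. Anal.* 194. arXiv:0706.0133.

Chen X, Hu P, Hu Z (2017) Efficient algorithms for the dynamic pricing problem with reference price effect. *Management Sci.* 63(12).

Cohen MC, Gupta S, Kalas JJ, Perakis G (2020) An efficient algorithm for dynamic pricing using a graphical representation. *Production Oper. Management* 29(10).

den Boer AV, Keskin NB (2022) Dynamic pricing with demand learning and reference effects. *Management Sci.* 68(10):7112–7130.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learning Res.* 7.

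Fokkema H, van der Hoeven D, Lattimore T, Mayo JJ (2024) Online Newton method for bandit convex optimisation. *Conference on Learning Theory*. arXiv:2406.06506.

Hazan E, Kale S (2012) Online submodular minimization. *J. Machine Learning Res.* 13.

Kazerouni A, Van Roy B (2017) Learning to price with reference effects. arXiv:1708.09020.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Murota K (2003) *Discrete Convex Analysis*. SIAM.

Nasiry J, Popescu I (2011) Dynamic pricing with loss-averse consumers and peak-end anchoring. *Oper. Res.* 59(6).

Popescu I, Wu Y (2007) Dynamic pricing strategies with reference effects. *Oper. Res.* 55(3).

Russo D, Van Roy B (2018) Learning to optimize via information-directed sampling. *Oper. Res.* 66(1).

Topkis DM (1976) The structure of sublattices of the product of $n$ lattices. *Pacific J. Math.* 65.

Topkis DM (1998) *Supermodularity and Complementarity*. Princeton University Press.
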